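# One Record, One Arm: A Short Proof that KL-regularization is Differentially Private

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Panaganti, Shi, Ziani and Wierman (2025) showed that an action sampled from a pessimistic KL-regularized bandit policy is differentially private, even when some arms are poorly covered by the data. We give a short proof with better constants. A record changes the weight of only one arm. If that arm is well covered, its weight barely moves. Otherwise the arm is rarely sampled. We also give short proofs of the companion guarantees for linear contextual bandits and reinforcement learning from human feedback (RLHF). One definition and two constants in the original statements need amendment, and a counterexample justifies each change.

## 1 Introduction

Policies learned from personal data can reveal that data through the actions they choose. Differential privacy (DP) limits this leakage (Dwork et al., 2006), usually by adding noise. A KL-regularized policy is already random, and Zhang et al. (2025) showed that this randomness can suffice.

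Their central result, Theorem 1, concerns offline multi-armed bandits. It gives pure DP under full coverage and approximate DP under partial coverage. The proof partitions the arms by coverage and bounds the mass of the poorly covered set by a union bound. It then transfers that set between neighboring datasets and applies a generalized exponential mechanism lemma, which estimates a ratio of normalizing constants up to the exceptional mass.

None of these four steps is needed if we first fix the two datasets and look at the one arm on which they differ. Our contributions are as follows.

- **A two-case proof of the main theorem.** Appendices A and B contain the whole argument. It at least halves $\epsilon$, removes the term $-\log(1-\delta)$, and removes the factor $|\mathcal A|$ from $\delta$.
- **The meaning of the best arm.** The original bound involves an empirically best arm, computed from the given dataset in the statement but also from its neighbors in the proof. We prove the second version for all parameters. The first is false in general as a guarantee at a single dataset, and we prove it when pessimism is strong enough.
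- **The companion theorems.** For linear bandits we remove the explicit dimension factor from $\epsilon$ and amend one term of $\delta$. For RLHF we show that the original constant is too small by a factor between $2$ and $4$, and obtain the optimal one.

## 2 Related works

**Privacy from intrinsic randomness.** The mechanisms and the form of the bounds are due to Zhang et al. (2025). So is the use of pessimism to bound the probability of an arm by comparison with a better covered one. We know of no other proof of their theorems. Ou et al. (2024) use the fact that one observation affects one arm in their analysis of Thompson sampling. Later work on related policies obtains privacy by randomizing the labels (Wu et al., 2025) or the regression step (Attias et al., 2026).

**The exponential mechanism.** The policies are instances of the mechanism of McSherry and Talwar (2007). Lemma 1(ii) is a case of the known saving of a factor of two for monotone scores (see Durfee and Rogers, 2019). Our case distinction follows the analysis of stability-based histograms, where the affected bin either changes by a bounded likelihood ratio or is seldom released (Korolova et al., 2009; Bun et al., 2016). The conditioning step in Lemma 2 is also standard (see Bun and Steinke, 2016).

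**Stability of estimators.** For ridge regression we use the classical leave-one-out identity, which Wang (2019) applies to data-dependent privacy. For RLHF we use the strong convexity argument of Chaudhuri and Monteleoni (2008), with the curvature bound of Zhu et al. (2023). We prove everything we need from these works.

## 3 Preliminaries and Problem Formulation

Fix a finite set of arms $\mathcal A$, parameters $\eta,\beta_0>0$, and a reference policy with $\log(\pi_0(a)/\pi_0(a'))\le\sigma$ for all $a,a'$. The context or prompt of the released action is fixed and omitted. We write $\|v\|_\Sigma=\sqrt{v^T\Sigma v}$ and use the convention $1/0=\infty$.

A nonempty dataset $E$ determines a reward estimate $r_E$ and a penalty $\Gamma_E$. The mechanism releases one sample from $\pi_E$, where
$$
u_E=r_E-\beta_0\Gamma_E,\qquad w_E=\pi_0\,e^{u_E/\eta},\qquad \pi_E(a)=\frac{w_E(a)}{\sum_{a'}w_E(a')}.
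$$
The *leader* $\bar a_E$ is any maximizer of $r_E+\eta\log\pi_0$.

### 3.1 Multi-armed bandits and linear contextual bandits

**Multi-armed bandits.** A record is an arm with a reward in $[0,R]$. Let $N_E(a)$ be the number of records of arm $a$, let $r_E(a)$ be their mean reward, and put $\Gamma_E(a)=1/\sqrt{N_E(a)}$. An unobserved arm has weight zero, and we set its estimate to $0$.

**Linear contextual bandits.** Features lie in the unit ball of $\mathbb R^d$, and $\phi(a)$ is the feature of arm $a$ in the fixed context. Record $i$ has a feature $z_i$ and a reward $y_i\in[0,R]$. Given a ridge parameter $\lambda$, put
$$
\Sigma_E=\lambda I+\sum_{i\in E}z_iz_i^T,\qquad r_E(a)=\theta_E^T\phi(a),\qquad \Gamma_E(a)=\|\phi(a)\|_{\Sigma_E^{-1}},\tag{1}
$$
where $\theta_E=\Sigma_E^{-1}\sum_{i\in E}y_iz_i$.

### 3.2 RL from human feedback

Here $z_i$ is the difference between the features of two responses, so $\|z_i\|\le2$, and $y_i\in\{0,1\}$ is a preference label. We keep (1), but $\theta_E$ now maximizes
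$$
\ell_E(\theta)=\sum_{i\in E}\Big[y_i\log s(z_i^T\theta)+(1-y_i)\log s(-z_i^T\theta)\Big],\qquad s(t)=\frac1{1+e^{-t}},
$$
over $\|\theta\|\le B$. This includes the case analyzed by Zhang et al., in which the unconstrained maximizers lie in this ball.

### 3.3 Differential privacy

Bandit datasets are *neighbors* if one is obtained by adding a record to the other. RLHF datasets are neighbors if they differ in one label.

**Definition 1.** Write $P\approx_{\epsilon,\delta}Q$ if, for every $S\subseteq\mathcal A$,
$$
P(S)\le e^\epsilon Q(S)+\delta\quad\text{and}\quad Q(S)\le e^\epsilon P(S)+\delta.
$$
The mechanism is $(\epsilon,\delta)$-DP on a family of datasets if $\pi_D\approx_{\epsilon,\delta}\pi_{D'}$ for all neighbors $D,D'$ in the family.

The privacy parameters depend on coverage, so we state each theorem for an arbitrary pair of neighbors $D,D'$.

## 4 Differential privacy through a single weight

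The following lemma gives two ways to control a change in one weight. It is proved in Appendix A.

**Lemma 1.** *Let $P,P'$ be the normalizations of nonnegative, nonzero vectors $w,w'$ that agree except at one arm $b$.*

*(i) $P\approx_{0,\delta}P'$ with $\delta=\max\{P(b),P'(b)\}$.*

*(ii) If $w(b),w'(b)>0$, then $P\approx_{\epsilon,0}P'$ with $\epsilon=|\log(w'(b)/w(b))|$.*

To apply (i), we compare $b$ with any arm $c$ of positive weight:
$$
\pi_E(b)\le\frac{w_E(b)}{w_E(c)}=\frac{\pi_0(b)e^{r_E(b)/\eta}}{\pi_0(c)e^{r_E(c)/\eta}}\cdot\exp\Big(\frac{\beta_0}{\eta}\big(\Gamma_E(c)-\Gamma_E(b)\big)\Big).\tag{2}
$$
The first factor on the right is at most $1$ when $c=\bar a_E$. It is at most $e^{G/\eta+\sigma}$ for every $c$ when the values of $r_E$ differ by at most $G$.

### 4.1 Multi-armed bandits with KL-regularization

For a real threshold $N_0>0$, define
$$
\epsilon(N_0)=\frac1\eta\Big(\frac R{N_0}+\frac{\beta_0}{2N_0^{3/2}}\Big),\qquad
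\delta_E=\exp\Big(\min\{C_1(E),C_2(E)\}-\frac{\beta_0}{\eta\sqrt{N_0+1}}\Big),
$$
where
$$
C_1(E)=\frac{\beta_0}{\eta\sqrt{N_E(\bar a_E)}},\qquad C_2(E)=\frac R\eta+\sigma+\frac{\beta_0}{\eta\sqrt{\max_aN_E(a)}}.
$$

**Theorem 1.** *For all neighbors $D,D'$ and every $N_0>0$,*
$$
\pi_D\approx_{\epsilon(N_0),\,0}\pi_{D'}\qquad\text{or}\qquad\pi_D\approx_{0,\,\max\{\delta_D,\delta_{D'}\}}\pi_{D'}.
$$
*The first alternative holds whenever $N_0\le\min_aN_D(a)-1$.*

**Proof outline.** The differing arm has counts $m$ and $m+1$. If $m\ge N_0$, apply Lemma 1(ii). Otherwise apply Lemma 1(i) and (2). Appendix B gives the details.

We now deduce Theorem 1 of Zhang et al. Put
$$
\epsilon^\star(N_0)=\frac1\eta\Big(\frac{4R}{N_0}+\frac{\beta_0}{N_0^{3/2}}\Big),
$$
$$
\delta^\star(D,\bar a)=|\mathcal A|\exp\Big(\min\Big\{\frac{\beta_0}{\eta\sqrt{N_D(\bar a)-1}},\ \frac R\eta+\sigma+\frac{\beta_0}{\eta\sqrt{\max_aN_D(a)-1}}\Big\}-\frac{\beta_0}{\eta\sqrt{N_0+1}}\Big),
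$$
where an entry of the minimum is infinite if its count is at most $1$. Note that $\epsilon(N_0)\le\epsilon^\star(N_0)/2$.

**Pure DP under full coverage.** Their guarantee is $\epsilon^\star(\min_aN_D(a)-1)$-DP when $\min_aN_D(a)>1$. This follows from the last sentence of Theorem 1.

**Approximate DP under partial coverage.** Their parameters are $(\epsilon^\star-\log(1-\delta^\star),\delta^\star)$. For $E\in\{D,D'\}$ we have $N_E\ge N_D-1$. Hence $|\mathcal A|\delta_E$ is at most both $\delta^\star(E,\bar a_E)$ and $\delta^\star(D,\bar a_E)$, and Theorem 1 gives the following.

**Corollary 1.** *Let $N_0>0$.*

*(a) The mechanism is $(\epsilon^\star(N_0)/2,\ \delta/|\mathcal A|)$-DP on the family of all datasets $D$ with $\delta^\star(D,\bar a_D)\le\delta$.*

*(b) For all neighbors $D,D'$, we have $\pi_D\approx_{\epsilon^\star(N_0)/2,\ \delta/|\mathcal A|}\pi_{D'}$ with $\delta=\max_{E\in\{D,D'\}}\delta^\star(D,\bar a_E)$.*

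Part (a) is their guarantee in the sense of Definition 1, with $\bar a$ as in their statement. Part (b) is their guarantee at a single dataset, with $\bar a$ as in their proof, which takes the leader of each dataset within distance one of $D$.

One could also ask for (b) with the leader of $D$ alone. This can fail because one record may turn a rare arm into the leader. Appendix C proves the following supplement.

**Proposition 1.** *If $\beta_0\ge4R$ and $N_0\ge1$, then $\pi_D\approx_{\epsilon^\star(N_0),\,\delta^\star(D,\bar a_D)}\pi_{D'}$ for all neighbors $D,D'$. For general $\beta_0$ this is false, even with $-\log(1-\delta^\star)$ added to $\epsilon^\star$.*

### 4.2 Linear contextual bandits with KL-regularization

With shared features, a record can move every weight. However, each score moves by at most a multiple of its penalty, and this is enough. For neighbors $D,D'$, define
$$
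\delta(\tau,h,G)=|\mathcal A|\exp\Big(\min\Big\{\frac{\beta_0\max_{E\in\{D,D'\}}\Gamma_D(\bar a_E)}{\eta\sqrt{1-h}},\ \frac G\eta+\sigma+\frac{\beta_0\min_a\Gamma_D(a)}{\eta\sqrt{1-h}}\Big\}-\frac{\beta_0\tau}{\eta\sqrt{1+h}}\Big).
$$
The leaders of both datasets appear, as in the proofs of Zhang et al. Call $G$ a *spread bound* if $r_E(a)-r_E(a')\le G$ for all $a,a'$ and both $E\in\{D,D'\}$.

**Lemma 2.** *Let $G$ be a spread bound. Suppose that the penalties are finite and that, for some $\kappa\ge0$ and $h\in[0,1)$,*
$$
|r_{D'}-r_D|\le\kappa\Gamma_D,\qquad \frac{\Gamma_D}{\sqrt{1+h}}\le\Gamma_{D'}\le\frac{\Gamma_D}{\sqrt{1-h}}.\tag{3}
$$
*Then for every $\tau>0$ we have $\pi_D\approx_{\epsilon,\delta}\pi_{D'}$ with $\epsilon=\frac\tau\eta\big(2\kappa+\frac{\beta_0h}{1-h}\big)$ and $\delta=\delta(\tau,h,G)$. If $\tau\ge\max_a\Gamma_D(a)$, one may take $\delta=0$.*

From now on $L$ denotes the least eigenvalue of $\Sigma_D$, so that $\Gamma_D\le L^{-1/2}$.

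**Theorem 2.** *Let $n=|D|$ and $L>1$. For every neighbor $D'$, spread bound $G$ and $\lambda_0>0$, we have $\pi_D\approx_{\epsilon,\delta}\pi_{D'}$ with*
$$
\epsilon=\frac1{\eta\sqrt{\lambda_0}}\Big(\frac{2R}{\sqrt L}\Big(1+\sqrt{\frac{n-1}{L-1}}\Big)+\frac{\beta_0}{L-1}\Big),\qquad\delta=\delta(\lambda_0^{-1/2},1/L,G).
$$
*For $\lambda_0=L$ one may take $\delta=0$. The value $G=2R\sqrt{(n+1)/(L-1)}$ is always a spread bound.*

The proofs are in Appendices D and E.

**Comparison with the original bound.** Our pure and approximate values of $\epsilon$ never exceed those in Theorem 2 of Zhang et al., which have $(n-1)d$ in place of $n-1$. The formula for $\delta$ is theirs, except that their constant $C_6$ has $R\sqrt{(n-1)d/(L-1)}$ in place of $G$.

They derive that quantity as a bound on one estimate, whereas a bound on the difference of two is needed. We recover their $C_6$ whenever it is a spread bound, in particular for all $d\ge5$ and $n\ge9$. We do not claim it otherwise, and Appendix E shows that the resulting guarantee can fail.

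### 4.3 Privacy analysis for RLHF

**Theorem 3.** *Let $L>\lambda$, and let $D,D'$ differ in one label. For every $\lambda_0>0$, we have $\pi_D\approx_{\epsilon,\delta}\pi_{D'}$ with*
$$
\epsilon=\frac{16\cosh^2(B)\sqrt L}{\eta\sqrt{\lambda_0}\,(L-\lambda)},\qquad\delta=\delta(\lambda_0^{-1/2},0,2B).
$$
*For $\lambda_0=L$ one may take $\delta=0$. In this pure guarantee, the constant $16\cosh^2B$ is optimal for every $B>0$.*

Theorem 3 of Zhang et al. has the same form with the constant $2+2e^{2B}$. Ours is larger by the factor $2(1+e^{-2B})$, and optimality shows that the increase is necessary. We do not treat the add–remove variant stated in their appendix.

**Proof outline.** Flipping a label adds a linear function to the log-likelihood and leaves the penalty unchanged. Strong concavity then gives (3) with $h=0$. Appendix F contains the proof and the matching example.

## 5 Conclusion

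In a multi-armed bandit, the privacy of a KL-regularized policy is decided by the one arm that a record touches. Working with that arm shortens the proof and removes the factor $|\mathcal A|$. Our linear and RLHF bounds still contain this factor. Replacing it by a quantity depending on the feature dimension would be useful for large response spaces.

## References

- I. Attias, O. Levy, A. Ryabchenko, Y. Mansour and U. Stemmer. Vanilla policy optimization is both optimal and differentially private for stochastic contextual bandits. arXiv:2609.33888, 2026.
- M. Bun, K. Nissim and U. Stemmer. Simultaneous private learning of multiple concepts. *ITCS*, 2016.
- M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- K. Chaudhuri and C. Monteleoni. Privacy-preserving logistic regression. *NeurIPS*, 2008.
- D. Durfee and R. Rogers. Practical differentially private top-$k$ selection with pay-what-you-get composition. *NeurIPS*, 2019.
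- C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- A. Korolova, K. Kenthapadi, N. Mishra and A. Ntoulas. Releasing search queries and clicks privately. *WWW*, 2009.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- T. Ou, M. Avella Medina and R. Cummings. Thompson sampling itself is differentially private. arXiv:2407.14879, 2024.
- Y.-X. Wang. Per-instance differential privacy. *Journal of Privacy and Confidentiality*, 2019. arXiv:1707.07708.
- Y. Wu, R. Thareja, P. Vepakomma and F. Orabona. Offline and online KL-regularized RLHF under differential privacy. arXiv:2510.13512, 2025.
- Y. Zhang, K. Panaganti, L. Shi, J. Ziani and A. Wierman. KL-regularization itself is differentially private in bandits and RLHF. arXiv:2505.18407, 2025.
- B. Zhu, M. Jordan and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

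## A Proof of Lemma 1

By symmetry, assume $w\le w'$. Then $P'(a)\le P(a)$ for $a\ne b$, so $P'(S)\le P(S)+P'(b)$ for every $S$. Taking complements gives the other inequality in (i).

For (ii), we have $w\le w'\le e^\epsilon w$, and the same holds for the total weights. Dividing gives $e^{-\epsilon}P\le P'\le e^\epsilon P$. ∎

## B Proof of Theorem 1

Let the differing record belong to arm $b$, with counts $m$ and $m+1$ in the two datasets. All other arms have the same weight in both.

**Case $m\ge N_0$.** Appending a reward $y$ to $m$ rewards of mean $\mu$ moves the mean by $(y-\mu)/(m+1)$. Therefore
$$
|u_D(b)-u_{D'}(b)|\le\frac R{m+1}+\beta_0\Big(\frac1{\sqrt m}-\frac1{\sqrt{m+1}}\Big).\tag{4}
$$
By the mean value theorem, the right side is at most $R/m+\beta_0/(2m^{3/2})\le\eta\,\epsilon(N_0)$. Lemma 1(ii) gives the first alternative. Since $m\ge\min_aN_D(a)-1$, this also proves the last sentence of the theorem.

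**Case $m<N_0$.** For both $E\in\{D,D'\}$ we have $\Gamma_E(b)\ge1/\sqrt{N_0+1}$. Apply (2) with $c=\bar a_E$, and again with $c$ a most frequent arm of $E$ and $G=R$. This gives $\pi_E(b)\le\delta_E$. (If the leader is unobserved, then $C_1(E)=\infty$ and only the second comparison is needed.) Lemma 1(i) gives the second alternative. ∎

## C Proof of Proposition 1

Keep $b$ and $m$ from Appendix B. We move the boundary between the two cases.

**Case $N_0\le(3m+1)/2$.** Since $N_0\ge1$, we have $m\ge1$. The identity
$$
32m^2(m+1)-(3m+1)^3=(m-1)(5m^2+10m+1)
$$
shows that $N_0^{3/2}\le2m\sqrt{m+1}$. Hence
$$
\frac1{\sqrt m}-\frac1{\sqrt{m+1}}\le\frac1{2m\sqrt{m+1}}\le\frac1{N_0^{3/2}}.
$$
Also $R/(m+1)\le4R/N_0$. So (4) is at most $\eta\,\epsilon^\star(N_0)$, and Lemma 1(ii) applies.

**Case $N_0>(3m+1)/2$.** Now $N_0+1>\frac32(m+1)$, and
$$
\frac1{4\sqrt{m+1}}+\sqrt{\frac{m+1}{N_0+1}}<1.
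$$
Indeed, the left side is at most $\frac14+\frac1{\sqrt2}$ for $m=0$, and at most $\frac1{4\sqrt2}+\sqrt{2/3}$ for $m\ge1$. Multiply by $\beta_0/\sqrt{m+1}$ and use $\beta_0\ge4R$. For both datasets $E$, this yields
$$
u_E(b)\le r_D(b)+\frac R{m+1}-\frac{\beta_0}{\sqrt{m+1}}\le r_D(b)-\frac{\beta_0}{\sqrt{N_0+1}}.
$$
It follows that
$$
\pi_E(b)\le\exp\Big(\frac{\beta_0}{\eta\sqrt{N_D(\bar a_D)}}-\frac{\beta_0}{\eta\sqrt{N_0+1}}\Big).
$$
To see this, note that the right side is at least $1$ if $\bar a_D$ is unobserved or equals $b$. Otherwise use $\pi_E(b)\le w_E(b)/w_D(\bar a_D)$ and the definition of the leader.

Since $m<N_0$, the comparison with a most frequent arm in Appendix B also applies. Thus $\pi_E(b)\le\delta^\star(D,\bar a_D)$, and Lemma 1(i) finishes this case.

**A counterexample for small $\beta_0$.** Take two arms, uniform $\pi_0$, $R=1$, $\beta_0=0.1$ and $N_0=24$. In $D$, arm 1 has $101$ rewards equal to $0.2$, and arm 2 has one reward equal to $0$. Obtain $D'$ by adding a reward $1$ to arm 2.

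Then $\bar a_D=1$, so $\delta^\star\le2e^{-0.01/\eta}$, while $\epsilon^\star<0.17/\eta$. The score of arm 1 lies in $(0.19,0.2)$. The score of arm 2 rises from $-0.1$ to more than $0.42$. Hence
$$
\pi_D(2)\le e^{-0.29/\eta},\qquad\pi_{D'}(1)\le e^{-0.22/\eta}.
$$
As $\eta\to0$, we get $\pi_{D'}(2)\to1$ but $e^{\epsilon^\star}(1-\delta^\star)^{-1}\pi_D(2)+\delta^\star\to0$. The reverse privacy inequality fails in the same way at arm 1. ∎

## D Proof of Lemma 2

Let $\mathcal I=\{a:\Gamma_D(a)\le\tau\}$ and $E\in\{D,D'\}$. Every $b\notin\mathcal I$ has $\Gamma_E(b)\ge\tau/\sqrt{1+h}$. Sum (2) over these arms, taking for $c$ either $\bar a_E$ or a minimizer of $\Gamma_D$. By (3), this gives $\pi_E(\mathcal I)\ge1-\delta$. If $\mathcal I=\mathcal A$, the same holds with $\delta=0$. We may assume $\delta<1$.

Both $(1-h)^{-1/2}-1$ and $1-(1+h)^{-1/2}$ are at most $h/(2(1-h))$. So (3) gives $|u_D-u_{D'}|\le\eta\epsilon/2$ on $\mathcal I$. Each weight in $\mathcal I$, and hence their sum, changes by a factor within $e^{\pm\epsilon/2}$. The conditional laws $Q_E=\pi_E(\cdot\mid\mathcal I)$ therefore satisfy $Q_D\approx_{\epsilon,0}Q_{D'}$.

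Apply $\pi_E\ge(1-\delta)Q_E$ to the complement of $S$ for $E=D$, and to $S$ for $E=D'$:
$$
\pi_D(S)\le(1-\delta)Q_D(S)+\delta\le e^\epsilon(1-\delta)Q_{D'}(S)+\delta\le e^\epsilon\pi_{D'}(S)+\delta.
$$
The reverse inequality follows in the same way. ∎

## E Proof of Theorem 2

Write $\Sigma,\theta$ for the quantities of $D$ and $\Sigma',\theta'$ for those of $D'$. Let $(z,y)$ be the differing record, and put
$$
\Delta=\theta'-\theta,\qquad t=\|z\|_{\Sigma^{-1}}\le\frac1{\sqrt L},\qquad\kappa=\frac R{\sqrt L}\Big(1+\sqrt{\frac{n-1}{L-1}}\Big).
$$

**The penalty.** Since $zz^T\preceq\Sigma/L$, we have $(1-1/L)\Sigma\preceq\Sigma'\preceq(1+1/L)\Sigma$. Inverting gives the second part of (3) with $h=1/L$. Also $\Sigma'\succeq(L-1)I$.

**The spread.** For $J\subseteq E$ and any $v$, Cauchy–Schwarz gives $\sum_{i\in J}y_iz_i^Tv\le R\sqrt{|J|}\,\|v\|_{\Sigma_E}$. Thus
$$
\Big\|\sum_{i\in J}y_iz_i\Big\|_{\Sigma_E^{-1}}\le R\sqrt{|J|}.\tag{5}
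$$
For $J=E$ the left side is $\|\theta_E\|_{\Sigma_E}$. So $\|\theta_E\|\le R\sqrt{|E|/(L-1)}$ for both datasets, which proves the stated spread bound.

**The estimate.** If the record is removed, the normal equations give $\Sigma\Delta=-z(y-z^T\theta')$. Hence $\|\Delta\|_\Sigma\le t(R+\|\theta'\|)\le\kappa$.

If it is added, they give $\Sigma'\Delta=z(y-z^T\theta)$. Since $\Sigma'\Sigma^{-1}z=(1+t^2)z$, we get $\Delta=\Sigma^{-1}z\,(y-z^T\theta)/(1+t^2)$. Splitting one record off $D$ and applying (5) to the rest gives $\|\theta\|_\Sigma\le R/\sqrt L+R\sqrt{n-1}$. Therefore
$$
\|\Delta\|_\Sigma\le\frac{tR+t^2\|\theta\|_\Sigma}{1+t^2}\le\frac R{\sqrt L}+\frac{R\sqrt{n-1}}L\le\kappa.
$$

In both cases $|\Delta^T\phi(a)|\le\kappa\Gamma_D(a)$. Lemma 2 with $\tau=\lambda_0^{-1/2}$ completes the proof. ∎

**Why $C_6$ needs amendment.** Take $d=n=R=\lambda=1$, $\beta_0=0.1$ and $\lambda_0=10^4$. Use two arms with features $0$ and $1$, uniform $\pi_0$, and $\sigma=0$. Let $D$ consist of the record $(z,y)=(1,0)$, and let $D'$ add $(1,1)$.

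The original $C_6$ equals $0$. As $\eta\to0$, the original parameters therefore satisfy $\delta\to0$ and $\eta\epsilon\to0.021$. The first arm has score $0$ in both datasets. The score of the second moves from below $-0.07$ to above $0.27$. Its probability is thus at most $e^{-0.07/\eta}$ under $D$ and tends to $1$ under $D'$, which violates the claimed guarantee.

## F Proof of Theorem 3

Use the notation $\Sigma,\theta,\theta',\Delta$ of Appendix E, and let $z$ be the feature difference of the flipped record.

**The upper bound.** Since $\log s(t)-\log s(-t)=t$, we have $\nabla\ell_{D'}-\nabla\ell_D=\pm z$. For $|t|\le2B$, we have $s'(t)\ge\gamma:=1/(4\cosh^2B)$. So on the ball of radius $B$,
$$
-\nabla^2\ell_D\succeq\gamma(\Sigma-\lambda I)\succeq\gamma(1-\lambda/L)\Sigma.
$$
Optimality on the ball gives $\nabla\ell_D(\theta)^T\Delta\le0\le\nabla\ell_{D'}(\theta')^T\Delta$. Hence
$$
\gamma\Big(1-\frac\lambda L\Big)\|\Delta\|_\Sigma^2\le\big(\nabla\ell_D(\theta)-\nabla\ell_D(\theta')\big)^T\Delta\le|z^T\Delta|\le\frac2{\sqrt L}\|\Delta\|_\Sigma.
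$$
The penalty does not depend on the labels. Thus (3) holds with $h=0$ and $\kappa=8\cosh^2(B)\sqrt L/(L-\lambda)$. Apply Lemma 2 with $G=2B$ and $\tau=\lambda_0^{-1/2}$.

**Optimality.** Take $d=1$, two responses with features $\pm1$, and uniform $\pi_0$. Let all $n$ records have $z_i=2$, so that $L-\lambda=4n$. Give $D$ exactly $k=\lfloor n\,s(2B)\rfloor$ positive labels and $D'$ exactly $k-1$.

For large $n$, the maximizers are $\theta=\frac12s^{-1}(k/n)$ and $\theta'=\frac12s^{-1}((k-1)/n)$. Both are stationary points in $(0,B]$. By the mean value theorem, $2n(\theta-\theta')\to1/s'(2B)=4\cosh^2B$.

The two responses have equal penalties, so the response $a$ with feature $-1$ has $\pi_E(a)=1/(1+e^{2\theta_E/\eta})$. Consequently
$$
\lim_{n\to\infty}\lim_{\eta\to0}\ \eta(L-\lambda)\log\frac{\pi_{D'}(a)}{\pi_D(a)}=\lim_{n\to\infty}8n(\theta-\theta')=16\cosh^2B.\qquad∎
$$
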